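# Horn Halpern–Shoham Logic with Boxes over the Integers Is Either Tractable or Equivalent to True Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact complexity of the Horn fragment with boxes of the Halpern–Shoham interval temporal logic over the integers. Satisfiability in this fragment is known to be tractable if all twelve interval relations are reflexive, and undecidable if all are irreflexive. We let each relation be reflexive or irreflexive independently of the others. Satisfiability is P-complete under the 4 semantics in which only *Later* and its inverse may be irreflexive. Under the other 4092, including the standard irreflexive one, it is many-one equivalent to true first-order arithmetic. It is thus not arithmetical, but strictly easier than satisfiability in the full logic. We also prove that the canonical model construction over the integers always stops in fewer than $\omega^4$ steps, and that this bound is optimal under each of these 4092 semantics.

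## 1. Introduction

The interval temporal logic $\mathcal{HS}$ of Halpern and Shoham [1991] has a modal operator for each of Allen's [1983] relations *After*, *Begins*, *Ends*, *During*, *Later*, *Overlaps* and their inverses. Its satisfiability problem over $\mathbb Z$ is $\Sigma^1_1$-hard. This article is about the fragment $\mathcal{HS}^\Box_{horn}$, whose *literals* $\lambda$ and *formulas* $\varphi$ are given by

$$\lambda ::= \top \mid \bot \mid p \mid [\mathsf R]\lambda, \qquad \varphi ::= \lambda \mid [\mathsf U](\lambda_1\land\dots\land\lambda_k\to\lambda) \mid \varphi_1\land\varphi_2 .$$

Here $\mathsf R$ is an interval relation and $[\mathsf U]$ means 'at all intervals'. Conjuncts of the first kind are *initial conditions*, and those of the second kind are *clauses*. The following is known.

- *Tractability.* Under the reflexive semantics, satisfiability over $\mathbb Z$ is P-complete [Artale et al. 2015]. Bresolin et al. [2017a] extended this to discrete and dense orders, and to dense orders under the irreflexive semantics. These results underlie the use of the fragment in ontology-based data access [Kontchakov et al. 2016].
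- *Undecidability.* Under the irreflexive semantics, Bresolin et al. [2017a] reduced non-halting to satisfiability over $\mathbb Z$ and over the class of all discrete orders. For the latter class, which is first-order axiomatisable, this $\Pi^0_1$ lower bound is optimal. For $\mathbb Z$, it leaves the gap between $\Pi^0_1$ and $\Sigma^1_1$.
- *Canonical models.* The same authors construct a least model of any satisfiable formula by a transfinite iteration. They give an example over $\mathbb Z$ that takes $\omega^2$ steps.
- *Smaller fragments.* Later work restricts the set of relations [Bresolin et al. 2017b] or the shape of clauses [Wałęga 2018].

To our knowledge, neither the $\Pi^0_1$ bound nor the $\omega^2$ example has been improved. Nor do the results above cover semantics that mix reflexive and irreflexive relations. Bresolin et al. [2017a] allow such mixtures in their lower bounds for fragments with diamonds, and point out that SQL:2011 uses one.

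**Our contribution.** We settle these three matters over $\mathbb Z$. Call a semantics *soft* if all relations other than *Later* and its inverse are reflexive, and *sharp* otherwise. Table I lists the results.

*Table I. $\mathcal{HS}^\Box_{horn}$ over $\mathbb Z$, with punctual intervals allowed.*

| | Soft semantics (4) | Sharp semantics (4092) |
|---|---|---|
| Satisfiability | P-complete (Thm. 3.1) | equivalent to true arithmetic (Thms. 3.2, 4.3) |
| Length of the canonical model construction | below $\omega^4$ (Thm. 3.2) | below $\omega^4$, with supremum $\omega^4$ (Thms. 3.2, 4.4) |

Thus, making a single relation other than *Later* or its inverse irreflexive takes the logic from P to beyond the arithmetical hierarchy.

The matching upper bounds are perhaps less expected. A box in the body of a clause is an infinite conjunction. Inductive definitions that combine infinite conjunctions with universal computation normally define $\Pi^1_1$-complete sets and run through all recursive ordinals [Moschovakis 1974]. This does not happen here: all but finitely many of the conjunctions follow one of finitely many patterns, which can change only boundedly often. As a consequence, there is no computable satisfiability-preserving translation of $\mathcal{HS}$ into $\mathcal{HS}^\Box_{horn}$ over $\mathbb Z$.

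## 2. Semantics and notation

An *interval* is a pair $\langle x,y\rangle$ of integers with $x\le y$; its *length* is $y-x$. The irreflexive version of $\langle x,y\rangle\,\mathsf R\,\langle x',y'\rangle$ is defined as follows.

| $\mathsf R$ | condition | $\mathsf R$ | condition |
|---|---|---|---|
| $\mathsf A$ | $y=x'<y'$ | $\bar{\mathsf A}$ | $x'<y'=x$ |
| $\mathsf B$ | $x=x',\ y'<y$ | $\bar{\mathsf B}$ | $x=x',\ y<y'$ |
| $\mathsf E$ | $x<x',\ y=y'$ | $\bar{\mathsf E}$ | $x'<x,\ y=y'$ |
| $\mathsf D$ | $x<x',\ y'<y$ | $\bar{\mathsf D}$ | $x'<x,\ y<y'$ |
| $\mathsf L$ | $y<x'$ | $\bar{\mathsf L}$ | $y'<x$ |
| $\mathsf O$ | $x<x'<y<y'$ | $\bar{\mathsf O}$ | $x'<x<y'<y$ |

The reflexive version has $\le$ in place of every $<$. A *semantics* selects one version of each of the twelve relations. A model assigns sets of intervals to the propositional variables, and $[\mathsf R]\lambda$ holds at an interval if $\lambda$ holds at all its $\mathsf R$-successors.

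Following Venema [1990], we picture intervals as points of a half-plane. *Column* $x$ consists of the intervals starting at $x$, and *row* $y$ of those ending at $y$. The *mirror map* $\langle x,y\rangle\mapsto\langle -y,-x\rangle$ exchanges rows and columns.

*True arithmetic* is the set of first-order sentences true in $(\mathbb N,+,\times)$. We write $Z'$ for the Turing jump of $Z$. By Post's theorem, truth of $\Sigma_k$-sentences is computable from $\emptyset^{(k)}$, uniformly in $k$ [Rogers 1967].

**Canonical models.** Fix $\varphi$ and an *initial interval* $\langle a,b\rangle$. Let $\mathsf{cl}^0$ consist of the facts $\lambda@\langle a,b\rangle$, for initial conditions $\lambda$, and $\top@i$, for all intervals $i$. We obtain $\mathsf{cl}^{\alpha+1}$ from $\mathsf{cl}^\alpha$ by one simultaneous application of the following rules, and take unions at limits.

- (cl1) From $[\mathsf R]\lambda@i$, infer $\lambda@j$ whenever $i\,\mathsf R\,j$.
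- (cl2) From $\lambda@j$ for all $j$ with $i\,\mathsf R\,j$, infer $[\mathsf R]\lambda@i$, provided that $[\mathsf R]\lambda$ occurs in $\varphi$.
- (cl3) From the body of a clause at $i$, infer its head at $i$.

Let $\mathsf{cl}^*$ be the union of all stages. The *closure ordinal* is the least $\alpha$ with $\mathsf{cl}^\alpha=\mathsf{cl}^*$. We use the following result, whose proof does not depend on the choice of semantics.

**Theorem 2.1** [Bresolin et al. 2017a, Section 3]. *The formula $\varphi$ is satisfiable at $\langle a,b\rangle$ iff $\mathsf{cl}^*$ contains no fact $\bot@i$. In this case, $\mathsf{cl}^*$ describes its least model, called the canonical model.*

**Programs.** It is convenient to allow nested rule bodies. *Terms* are given by

$$t ::= \top\mid\bot\mid\mathsf{init}\mid X\mid t\land t\mid t\lor t\mid[\mathsf R]t\mid\mathsf R(t).$$

They denote sets of intervals and are monotone in the variables $X$. The constant $\mathsf{init}$ denotes $\{\langle a,b\rangle\}$, and $\mathsf R(t)$ is the set of $\mathsf R$-successors of members of $t$. The usual diamond $\langle\mathsf R\rangle t$ is the image of $t$ under the converse of $\mathsf R$.

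A *program* $\Pi$ is a finite set of rules $t\to X$. A *solution* is a valuation with $t\subseteq X$ for every rule. Applying all rules simultaneously, starting from the empty valuation, gives stages $\Pi^\alpha$ that converge to the least solution $\Pi^*$.

**Lemma 2.2.** *The following hold under every semantics, for all initial intervals.*

*(i) From $\varphi$ one can compute a program $\Pi$, whose variables stand for the literals of $\varphi$, such that $\Pi^\alpha=\mathsf{cl}^\alpha$ for all $\alpha\ge\omega$.*

*(ii) From $\Pi$ one can compute a $\bot$-free formula with a propositional variable $p_X$ for each variable $X$. The extension of $p_X$ in $\mathsf{cl}^*$ is $\Pi^*(X)$, and its extension in $\mathsf{cl}^\alpha$ is contained in $\Pi^\alpha(X)$.*

*Proof.* (i) Write the initial facts and (cl1)–(cl3) as rules. Then $\Pi^n\subseteq\mathsf{cl}^n\subseteq\Pi^{n+1}$ for finite $n$, and the two iterations coincide from $\omega$ on.

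(ii) Take a variable $p_t$ for each subterm $t$, and the initial condition $p_{\mathsf{init}}$. The clauses are $p_t\to p_X$, for the rules $t\to X$, and the relevant instances of

$$\top\to p_\top,\quad p_s\land p_t\to p_{s\land t},\quad p_s\to p_{s\lor t},\quad p_t\to p_{s\lor t},\quad [\mathsf R]p_t\to p_{[\mathsf R]t},\quad p_t\to[\mathsf R]p_{\mathsf R(t)}.$$

By induction on $\alpha$, all facts of $\mathsf{cl}^\alpha$ are true when $p_t$ is read as the value of $t$ in $\Pi^\alpha$. Conversely, give each $X$ the extension of $p_X$ in $\mathsf{cl}^*$. By induction on $t$, the value of $t$ is contained in the extension of $p_t$, so this valuation is a solution. ∎

## 3. Upper bounds

### 3.1 Tractability

We adapt the zone technique of Artale et al. [2015] and Bresolin et al. [2017a], adding cut points for *Later*.

**Theorem 3.1 (soft semantics).** *Under every soft semantics, satisfiability of $\mathcal{HS}^\Box_{horn}$-formulas over $\mathbb Z$ is P-complete.*

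*Proof.* Hardness is inherited from propositional Horn logic. For membership, suppose $\varphi$ is satisfiable at $\langle a,b\rangle$. In $\mathsf{cl}^*$, a literal $[\mathsf L]\lambda$ holds nowhere, everywhere, or exactly where $y\ge t$, for some threshold $t$. The literals $[\bar{\mathsf L}]\lambda$ behave symmetrically. Let $T$ consist of $a$, $b$, and $t-1,t,t+1$ for all these thresholds.

A *section* is a singleton subset of $T$ or a maximal segment of $\mathbb Z\setminus T$. A *zone* is the set of intervals whose endpoints lie in two given sections. Each of the ten relations other than $\mathsf L,\bar{\mathsf L}$ has the following property:

> The set of zones containing an $\mathsf R$-successor of $i$ depends only on the zone of $i$ and on the order of the sections.

This is immediate for reflexive $\mathsf A,\mathsf B,\mathsf E$ and their converses, and the other four relations are compositions of these. Note that the ten relations are closed under converse.

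Start from $\mathsf{cl}^0$, the $[\mathsf L]$- and $[\bar{\mathsf L}]$-facts of $\mathsf{cl}^*$, and their (cl1)-consequences. These facts are constant on zones. Closing them under (cl3) and the rules for the other ten relations gives $\mathsf{cl}^*$. By the property above, $\mathsf{cl}^*$ is constant on zones too.

Now shrink every bounded section to one point, keeping the facts of each zone. The result is still closed under (cl3) and the rules for the ten relations. For $[\mathsf L]\lambda$ with threshold $t$, closure says that $\lambda$ fails somewhere in column $t$ and holds in all later columns (with $t-1$ for $t$ if $\mathsf L$ is reflexive). Without a threshold, it says that $\lambda$ holds everywhere, or that it fails in the last zone. These conditions and their mirror images survive the shrinking.

After a translation, $T\subseteq[0,N]$ for $N=6|\varphi|+4$. So $\varphi$ is satisfiable iff, for some $a\le b$ in $[0,N]$, there is a closed $\bot$-free set of facts that contains $\mathsf{cl}^0$ and is constant on the zones determined by the cut points $0,\dots,N$. For fixed $a,b$, this is a propositional Horn problem with one variable per literal and zone. All of its clauses arise from instances of (cl1)–(cl3) at intervals $i$ with endpoints in $[-2,N+2]$. It can therefore be built and solved in polynomial time. ∎

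### 3.2 Canonical models are arithmetical

**Theorem 3.2 (arbitrary semantics).** *Fix any semantics, and let $\varphi$ be an $\mathcal{HS}^\Box_{horn}$-formula interpreted over $\mathbb Z$.*

*(i) From $\varphi$ one can compute a first-order arithmetical definition of $\mathsf{cl}^*$ with parameters $a,b$. Hence satisfiability is many-one reducible to true arithmetic.*

*(ii) For every initial interval, the closure ordinal of $\varphi$ is smaller than $\omega^4$.*

*Proof.* Let $\Pi$ be the program of Lemma 2.2(i). In this proof, $\mathsf B,\bar{\mathsf B},\mathsf E,\bar{\mathsf E}$ denote the irreflexive relations.

*Normal form.* Every version of every relation is obtained from these four by union, composition, identity, and the tests $\pi=[\mathsf B]\bot$ ('punctual') and $\neg\pi=\langle\mathsf B\rangle\top$. For example, in the irreflexive case,

$$\mathsf D=\mathsf B;\mathsf E,\qquad \mathsf O=\mathsf E;\neg\pi?;\bar{\mathsf B},\qquad \mathsf A=(\mathsf E\cup\mathit{id});\pi?;\bar{\mathsf B},$$

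and $\mathsf L$ is $\mathsf A$ followed by reflexive $\mathsf A$. So, without changing the stages of $\Pi$, we may assume that its only modal operators are the boxes and diamonds of these four relations.

Call the subterms that begin with a modal operator *atoms*, and let $n$ be their number. Those for $\mathsf B,\bar{\mathsf B}$ are *column atoms*, and those for $\mathsf E,\bar{\mathsf E}$ are *row atoms*. Given truth values of the atoms and of $\mathsf{init}$ at an interval, the rules determine least truth values of the variables there, in a bounded number of rounds. We can thus regard every atom as $\langle\mathsf R\rangle\psi$ or $[\mathsf R]\psi$, where $\psi$ is a monotone Boolean function of the atoms and $\mathsf{init}$.

From now on, a *fact* is an atom at an interval. Write $i^{\mathsf R}$ for the nearest $\mathsf R$-successor of $i$. The *local rules* are:

- (l1) Infer $\langle\mathsf R\rangle\psi@i$ if $\psi$ or $\langle\mathsf R\rangle\psi$ holds at $i^{\mathsf R}$.
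- (l2) Infer $[\mathsf R]\psi@i$ if both $\psi$ and $[\mathsf R]\psi$ hold at $i^{\mathsf R}$, or if $i^{\mathsf R}$ does not exist.

For $\mathsf R\in\{\bar{\mathsf B},\bar{\mathsf E}\}$, a *ray* consists of the facts $[\mathsf R]\psi@j$, where the atom is fixed and $j$ ranges over some interval $i$ and its $\mathsf R$-successors. A set $S$ of facts *enables* this ray if $\psi$ holds in $S$ at all $\mathsf R$-successors of $i$. The rays for one atom in one row or column form a chain, and each is contained in only finitely many others.

Let $M$ be the least set of facts that is closed under the local rules and contains the rays it enables. Then $M$ is exactly the set of facts true in $\Pi^*$. Indeed, the latter set is closed. Conversely, the values of the variables determined by $M$ form a solution, because, by induction on subterms, each atom holds under this valuation only where $M$ contains it. This solution is $\Pi^*$, so it suffices to describe $M$.

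*Acceleration.* Let $K_0(S)$ be the closure of $S$ under the local rules. Given a monotone operator $K$ with $S\subseteq K(S)$, call a finite sequence of rays $r_1,\dots,r_l$ *$K$-admissible over $S$* if each $r_j$ is enabled by $K(S\cup r_1\cup\dots\cup r_{j-1})$. Put

$$K^+(S)=\bigcup\{K(S\cup r_1\cup\dots\cup r_l)\mid r_1,\dots,r_l\text{ is $K$-admissible over }S\}.$$

This union is directed, as admissible sequences can be concatenated. Let $K_1=K_0^+$ and $K_2=K_1^+$. These operators are monotone, they map subsets of $M$ to subsets of $M$, and their values are closed under the local rules. We shall prove that

$$M=K_2^{\,k}(\emptyset)\qquad\text{for }k=4n2^n+2. \tag{1}$$

Consider the following stages, with unions at limits:

$$M_0=K_0(\emptyset),\qquad M_{\alpha+1}=K_0(M_\alpha\cup\text{all rays enabled by }M_\alpha).$$

Each stage is closed under the local rules. In each stage, $\langle\mathsf R\rangle\psi$ at $i^{\mathsf R}$ implies $\langle\mathsf R\rangle\psi$ at $i$, and $[\mathsf R]\psi$ at $i$ implies $[\mathsf R]\psi$ at $i^{\mathsf R}$. So a column atom changes its value at most once along a column, in a direction determined by the atom. The same holds for row atoms along rows.

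Let $\tau_\alpha(x)$ be the set of column atoms that hold in $M_\alpha$ at $\langle x,y\rangle$ for all large $y$. Let $\rho_\alpha(x,y)$ be the set of row atoms that hold at $\langle x,y\rangle$.

*What a high row looks like.* Let $\beta$ be a set of row atoms and $m\ge1$. Consider a piece of a row with positions $-m,\dots,m$, where $\mathsf{init}$ is false and position $x$ carries the column atoms $\tau_\alpha(x)$. Place the $\mathsf E$-atoms of $\beta$ at $m$ and its $\bar{\mathsf E}$-atoms at $-m$. Then close under those instances of the local rules for row atoms in which both $i$ and $i^{\mathsf R}$ lie in the piece. Call the resulting assignment of row atoms $\Lambda^m_{\alpha,\beta}$.

Let $\Lambda_{\alpha,\beta}(x)$ consist of the atoms that belong to $\Lambda^m_{\alpha,\beta}(x)$ for all large $m$. In $\Lambda_{\alpha,\beta}$, each row atom holds on an initial or a final segment of $\mathbb Z$, and this segment grows with $\alpha$. So the set

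$$\Theta_\alpha=\{x\mid\Lambda_{\alpha,\beta}(x)\ne\Lambda_{\alpha,\beta}(x+1)\text{ for some }\beta\}$$

is finite.

**Claim 3.1.** *If $x\notin\Theta_\alpha$, then $\rho_\alpha(x,y)=\rho_\alpha(x+1,y)$ for all large $y$.*

*Proof.* Fix $m$. Take $y>\max(m,b)$ so large that the column atoms of row $y$ agree with $\tau_\alpha$ on $[-m,m]$. Let $\beta$ consist of the $\mathsf E$-atoms at $\langle m,y\rangle$ and the $\bar{\mathsf E}$-atoms at $\langle -m,y\rangle$. We first show that

$$\rho_\alpha(\cdot,y)=\Lambda^m_{\alpha,\beta}\quad\text{on }[-m,m]. \tag{2}$$

The inclusion $\supseteq$ holds because $M_\alpha$ is closed under the local rules. For $\subseteq$, use induction on the order in which facts are derived. A row fact in the piece that is not supplied by $\beta$ comes either from a local rule with premises in the piece, or from a ray for some $[\bar{\mathsf E}]\psi$. In the second case, $[\bar{\mathsf E}]\psi\in\beta$, and $\psi$ held earlier at all positions to the left of the fact. So the fact also follows by (l2). This proves (2).

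Now suppose $\rho_\alpha(x,y)\ne\rho_\alpha(x+1,y)$ for infinitely many $y$. By compactness, a subsequence of these rows converges pointwise to an assignment $\rho$ on $\mathbb Z$ with $\rho(x)\neq\rho(x+1)$. Each atom changes its value at most once in $\rho$. So the $\mathsf E$-atoms of $\rho(m)$ and the $\bar{\mathsf E}$-atoms of $\rho(-m)$ form the same set $\beta$ for all large $m$. By (2), $\rho$ agrees with $\Lambda^m_{\alpha,\beta}$ on $[-m,m]$ for all these $m$. Hence $\rho=\Lambda_{\alpha,\beta}$, and $x\in\Theta_\alpha$. ∎

By Claim 3.1, the words $\rho_\alpha(x,\cdot)$, for $x$ to the right of $\Theta_\alpha$, agree pairwise up to finitely many letters. Denote any one of them by $w^+_\alpha$, and define $w^-_\alpha$ similarly on the left. If $\alpha\le\gamma$, then $w^\pm_\alpha(y)\subseteq w^\pm_\gamma(y)$ for all large $y$, as one sees in a column beyond both $\Theta_\alpha$ and $\Theta_\gamma$.

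*What a column can derive alone.* Let $w$ be such a word and $U$ a set of $\mathsf B$-atoms. Consider a piece of a column with positions $y,y+1,\dots$, where $\mathsf{init}$ is false and the row atoms are given by $w$. Place $U$ at $y$, and close under the local rules and rays for column atoms within the piece. Call the result $C(U,w,y)$. It is reached by finitely many additions of rays, with closure under the local rules in between.

Let $\Delta(U,w)$ be the set of atoms $[\bar{\mathsf B}]\psi$ that occur in $C(U,w,y)$ for all large $y$. This set is monotone in $w$, and is unaffected by changing finitely many letters of $w$.

The *profile* of a stage $\alpha$ records:

- for every $\beta$ and every row atom, whether the atom holds in $\Lambda_{\alpha,\beta}$ nowhere, on a proper non-empty segment, or everywhere;
- the sets $\Delta(U,w_\alpha^+)$ and $\Delta(U,w_\alpha^-)$, for every $U$;
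- the mirror images of these data, with rows and columns exchanged.

All entries are monotone in $\alpha$. Including mirror images, there are at most $n2^n$ entries of the first kind, each changing at most twice. There are at most $2n2^n$ possible memberships in sets of the second kind. So the profile changes at most $4n2^n$ times.

**Claim 3.2.** *If $\alpha\le\gamma$ have the same profile and $M_\alpha\subseteq S$, then $M_{\gamma+1}\subseteq K_2(S)$.*

*Proof.* All stages $\delta\in[\alpha,\gamma]$ have this profile. The endpoint of a proper segment in $\Lambda_{\delta,\beta}$ lies between its values at $\alpha$ and at $\gamma$. So there is an $m$ such that $[-m,m]$ contains all these $\Theta_\delta$, as well as their counterparts for rows. Call a ray *central* if the index of its row or column is in $[-m,m]$.

Choose a $K_1$-admissible sequence over $S$ for which the union of its central rays is maximal. This is possible because unions of central rays form no infinite ascending chain. Let $S_1$ be $S$ together with the rays of the sequence, and let $N=K_1(S_1)$. Then $N\subseteq K_2(S)$. By maximality, $N$ contains every central ray it enables.

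We show by induction that $M_\delta\subseteq N$ for $\alpha\le\delta\le\gamma+1$. The base and limit cases are trivial. For the successor case, let $\delta\le\gamma$ and $M_\delta\subseteq N$. It suffices to show that $N$ contains every non-central ray $r$ enabled by $M_\delta$. We treat a ray for $[\bar{\mathsf B}]\psi$ in a column $x>m$. Columns $x<-m$ are treated in the same way using $w^-$, and rows by the mirror argument.

Let $U$ be the set of $\mathsf B$-atoms in $\tau_\delta(x)$. For all large $y$, every column fact of $M_\delta$ in column $x$ at height at least $y$ belongs to $C(U,\rho_\delta(x,\cdot),y)$. This follows by induction on derivations: only the $\mathsf B$-atoms at height $y$ have premises below $y$, and they belong to $U$. As $r$ is enabled, we obtain

$$[\bar{\mathsf B}]\psi\in\Delta(U,w^+_\delta)=\Delta(U,w^+_\alpha).$$

So, for some large $y$, the set $C(U,\rho_\alpha(x,\cdot),y)$ contains a ray $r'$ for $[\bar{\mathsf B}]\psi$. Thus $r'$ is derivable from $M_\alpha$ and the *finite* set $U@\langle x,y\rangle\subseteq M_\delta$ by local rules and finitely many rays.

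Since $K_1(S_1)$ is a directed union, this finite set is produced by a single $K_0$-admissible sequence over $S_1$. As $M_\alpha\subseteq S_1$, we can extend that sequence by the rays used to derive $r'$. Hence $r'\subseteq N$. The finitely many facts in $r\setminus r'$ follow from $r'$ and $M_\delta$ by (l2). ∎

The ordinals split into at most $4n2^n+1$ consecutive blocks of constant profile. We have $M_0\subseteq K_2(\emptyset)$. By Claim 3.2, each further application of $K_2$ covers one more block, together with the first stage of the next one. This proves (1).

(i) The set $K_0(S)$ is $\Sigma^0_1$ in $S$, uniformly in $\varphi,a,b$. Finite sequences of rays can be coded by numbers, and being enabled costs one universal quantifier. So $K_1(S)$ is $\Sigma^0_3$ in $S$, and $K_2(S)$ is $\Sigma^0_5$ in $S$. Iterating this definition $k$ times defines $M$, and hence $\mathsf{cl}^*$. By Theorem 2.1, satisfiability is expressed by the arithmetical sentence 'there are $a\le b$ for which $\mathsf{cl}^*$ contains no $\bot$'.

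(ii) Let $V_\alpha$ be the set of facts true in $\Pi^\alpha$, and suppose $S\subseteq V_\alpha$. Everything obtained from $S$ by one local rule or one ray lies in $V_{\alpha+c}$, for a finite constant $c$. It follows in turn that

$$K_0(S)\subseteq V_{\alpha+\omega},\qquad K_1(S)\subseteq V_{\alpha+\omega^2},\qquad K_2(S)\subseteq V_{\alpha+\omega^3}.$$

By (1), the closure ordinal is at most $\omega^3\cdot k+c$. ∎

## 4. Lower bounds

### 4.1 Methodology

We show that both bounds of Theorem 3.2 are optimal under every sharp semantics. There are three steps.

(i) From one irreflexive relation, we recover irreflexive $\mathsf B,\bar{\mathsf B},\mathsf E,\bar{\mathsf E}$ on a half-line. We generate a periodic colouring, and then use it as in the chessboard trick [Spaan 1993; Reynolds and Zakharyaschev 2001].

(ii) We simulate stack machines, with rows as moments of time and columns as stack cells. Storing a machine's memory in one dimension while time runs along the other is a familiar idea; see, e.g., Hampson and Kurucz [2015]. What we gain from it is that a single box detects the symbols that are never popped. This gives the Turing jump.

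(iii) We build an infinite sequence of tests, each of which has to wait for a process of length $\omega^2$ started by the previous one.

### 4.2 One irreflexive relation suffices

Write $\mathsf b,\bar{\mathsf b},\mathsf e,\bar{\mathsf e}$ for the reflexive versions of $\mathsf B,\bar{\mathsf B},\mathsf E,\bar{\mathsf E}$. Their boxes and diamonds are expressible under every semantics. For instance, $[\mathsf b]t=t\land[\mathsf B]t$ and $\langle\bar{\mathsf b}\rangle t=t\lor\mathsf B(t)$.

For a set $P$ of time points, let $\mathrm{col}\,P$ and $\mathrm{row}\,P$ be the unions of the corresponding columns and rows. For a set $t$ of intervals, let $\mathrm{lft}\,t$ and $\mathrm{rgt}\,t$ be its sets of left and right endpoints. We have

$$\mathrm{row}\,P=\langle\mathsf e\rangle[\mathsf e]\,\mathrm{col}\,P,\qquad \mathrm{col}\,P=\langle\mathsf b\rangle[\mathsf b]\,\mathrm{row}\,P,$$

$$\mathrm{col}\,\mathrm{lft}\,t=\langle\mathsf b\rangle\langle\bar{\mathsf b}\rangle t,\qquad \mathrm{row}\,\mathrm{rgt}\,t=\langle\mathsf e\rangle\langle\bar{\mathsf e}\rangle t .$$

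So, storing $P$ as $\mathrm{col}\,P$, we may use terms and variables for sets of points, together with these four operations. We write rules for such variables as inclusions. The intervals contained in $P$ form $\mathrm{in}\,P=[\mathsf e]\,\mathrm{col}\,P$, and those meeting $P$ form $\mathrm{hit}\,P=\langle\mathsf e\rangle\,\mathrm{col}\,P$.

An *$\mathbb N$-program* is a program without $\mathsf{init}$ that uses only irreflexive $\mathsf B,\bar{\mathsf B},\mathsf E,\bar{\mathsf E}$ and is interpreted over the intervals of $\mathbb N$.

**Lemma 4.1.** *For every sharp semantics, the following holds either for it or for its mirror image. From an $\mathbb N$-program $\Pi$ one can compute a program $\widehat\Pi$ over $\mathbb Z$ such that, for every initial interval $\langle-1,b\rangle$, every variable $X$ of $\Pi$ and every $\alpha$,*

$$\widehat\Pi^*(X)=\Pi^*(X)\qquad\text{and}\qquad\widehat\Pi^\alpha(X)\subseteq\Pi^\alpha(X).$$

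*Proof.* Up to mirror image, one of $\bar{\mathsf A},\mathsf E,\bar{\mathsf E},\mathsf D,\bar{\mathsf D},\mathsf O$ is irreflexive. Call $P$ *sparse* if its elements are at least 4 apart. In each case, we give a term $\mathrm{next}\,P$ that denotes $P+1$ whenever $P$ is sparse. We write $P+[i,j]$ for $\bigcup_{i\le l\le j}(P+l)$.

- *Case $\bar{\mathsf A}$.* The term $\bar{\mathsf A}(\top)$ defines length $\ge1$, and $[\bar{\mathsf A}]\,\mathrm{hit}\,P=\mathrm{col}(P+[0,1])$. Take $\mathrm{rgt}(\mathrm{in}(P+[0,1])\land\bar{\mathsf A}(\top))$.
- *Case $\bar{\mathsf E}$.* The term $\bar{\mathsf E}(\top)$ defines length $\ge1$, and $[\mathsf e][\bar{\mathsf E}]\,\mathrm{hit}\,P=\mathrm{row}(P+[0,1])$. Continue as in the previous case.
- *Case $\bar{\mathsf D}$.* The term $\bar{\mathsf D}(\top)$ defines length $\ge2$, and $[\mathsf e][\bar{\mathsf D}]\,\mathrm{hit}\,P=\mathrm{row}(P+[-1,1])$. Take $\mathrm{rgt}(\mathrm{in}(P+[-1,1])\land\bar{\mathsf D}(\top))$.
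- *Case $\mathsf E$.* The term $[\mathsf E][\mathsf E]\bot$ defines length $\le1$. Take $\mathrm{lft}\,\mathsf E(\mathrm{col}\,P\land[\mathsf E][\mathsf E]\bot)$.
- *Case $\mathsf D$.* The terms $[\mathsf D]\bot$ and $[\mathsf D][\mathsf D]\bot$ define lengths $\le1$ and $\le3$. Take the intersection of
$$\mathrm{rgt}(\mathrm{col}\,P\land[\mathsf D]\bot)=P+[0,1]\quad\text{and}\quad\mathrm{lft}\,\mathsf D(\mathrm{col}\,P\land[\mathsf D][\mathsf D]\bot)=P+[1,2].$$
- *Case $\mathsf O$.* The terms $[\mathsf O]\bot$ and $\mathsf O(\top)$ define lengths $\le1$ and $\ge2$. The operation $Q\mapsto\mathrm{rgt}(\mathrm{col}\,Q\land[\mathsf O]\bot)$ gives $P+[0,1]$ and then $P+[0,2]$. Next, $\mathrm{rgt}(\mathrm{in}(P+[0,2])\land\mathsf O(\top))=P+2$. Take the intersection of $P+[0,1]$ and $\mathrm{lft}(\mathrm{row}(P+2)\land[\mathsf O]\bot)=P+[1,2]$.

Now take the rules

$$\mathrm{next}(\mathrm{lft}\,\mathsf{init})\subseteq C_0,\qquad \mathrm{next}\,C_i\subseteq C_{(i+1)\bmod 4}\quad(i<4),\qquad \mathrm{lft}\,\mathrm{hit}\,\mathrm{lft}\,\mathsf{init}\subseteq C_4 .$$

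The residue classes modulo 4 in $\mathbb N$ are sparse. Together with the set of negative integers as $C_4$, they therefore form a solution. By induction on the points, it is the least one.

Every $x\ge0$ differs in colour from both of its neighbours. So, at intervals of $\mathbb N$, the irreflexive operators for $\mathsf E$ are given by

$$[\mathsf E]t=\bigvee_i\big(\mathrm{col}\,C_i\land[\mathsf e](\mathrm{col}\,C_i\lor[\mathsf e]t)\big),\qquad \langle\mathsf E\rangle t=\bigvee_{i\ne j}\big(\mathrm{col}\,C_i\land\langle\mathsf e\rangle(\mathrm{col}\,C_j\land\langle\mathsf e\rangle t)\big).$$

The same works for $\bar{\mathsf E}$ and, with rows in place of columns, for $\mathsf B$ and $\bar{\mathsf B}$.

To obtain $\widehat\Pi$, intersect every subterm of $\Pi$ with $\mathrm{col}(C_0\cup\dots\cup C_3)$, and add the disjunct $\mathrm{col}\,C_4$ under every $[\bar{\mathsf E}]$. Then substitute the terms above and add the colouring rules. With the final colours, each new term has the value of the original one. With the partial colours of an earlier stage, its value can only be smaller. Both assertions follow. ∎

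Satisfiability and closure ordinals are invariant under translations and under passing to the mirror image. So it remains to construct $\mathbb N$-programs. In them we have $\mathrm{col}\{0\}=[\bar{\mathsf E}]\bot$ and, for every $P$,

$$P+1=\mathrm{rgt}(\mathrm{col}\,P\land\langle\mathsf B\rangle\top\land[\mathsf B][\mathsf B]\bot).$$

### 4.3 Stack machines and true arithmetic

An $\mathbb N$-program *defines* a set if that set is the value of some term in its least solution. It *represents* $Z\subseteq\mathbb N$ if it defines both $Z$ and $\overline Z=\mathbb N\setminus Z$. When extending a program, we only add rules with fresh heads, so that the values of old terms are unchanged.

**Lemma 4.2.** *An $\mathbb N$-program representing $Z_1,\dots,Z_r$ can be effectively extended so as to*

*(i) define the graph $\{\langle k,z_k\rangle\mid k\in\mathbb N\}$ of the increasing enumeration of $Z_1$, if $Z_1$ is infinite;*

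*(ii) represent any set computable from $Z_1,\dots,Z_r$, given an oracle algorithm for it;*

*(iii) represent the jump $Z_1'$.*

*Proof.* (i) We use the following *pointer trick*. For $R\subseteq\mathbb N$, let $h(y)=|R\cap[0,y)|$, so that $h(y)\le y$. Take the rules

$$[\mathsf B](\mathrm{row}\,\overline R\lor\langle\bar{\mathsf E}\rangle\mathit{Ge})\to\mathit{Ge},\qquad \langle\mathsf B\rangle(\mathrm{row}\,R\land[\bar{\mathsf E}]\mathit{Lt})\to\mathit{Lt}. \tag{3}$$

For $x\le y$, we have $x\ge h(y)$ iff every $y'\in[x,y)$ satisfies $y'\notin R$ or $x>h(y')$. By induction on $y$, therefore, $\mathit{Ge}$ holds at $\langle x,y\rangle$ iff $x\ge h(y)$, and $\mathit{Lt}$ is its complement. Note that row $y$ is derived from facts about $R$ and $\overline R$ below $y$. The term

$$\mathit{Ptr}=\mathit{Ge}\land[\bar{\mathsf E}]\mathit{Lt}$$

defines $\{\langle h(y),y\rangle\mid y\in\mathbb N\}$. For $R=Z_1$, the required graph is $\mathit{Ptr}\land\mathrm{row}\,R$.

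For (ii) and (iii), we simulate deterministic machines with three initially empty stacks and a one-way read-only tape. Cell $x$ of the tape records which of the $Z_j$ contain $x$. The *situation* of a configuration consists of its state, the scanned letter, and the top symbol or emptiness of each stack. It determines the next state, whether the head advances, and whether each stack is pushed, popped or left alone. Our machines run forever and never pop an empty stack. With two of the stacks, they can carry out any computation with oracles $Z_1,\dots,Z_r$, storing the part of the input read so far.

Number the configurations $0,1,\dots$. For each state $q$, a variable $S_q$ is to hold the numbers of the configurations with state $q$. Variables $R$ and $\overline R$ are to hold those in which the head is, respectively is not, advanced. For each stack, we similarly have $\mathit{Pop}$, $\overline{\mathit{Pop}}$, $\mathit{Push}$, $\overline{\mathit{Push}}$, and $\mathit{Push}_\sigma$ for every symbol $\sigma$.

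The *stack trick* assigns a symbol pushed in configuration $x-1$ to column $x$. We want $\mathit{On}$ to hold at $\langle x,y\rangle$ iff column $x$ has a symbol that is on the stack in configuration $y$, and $\mathit{Off}$ to be the complement of $\mathit{On}$. A symbol survives a step iff the step is not a pop or a younger symbol is present. So we take, for each stack,

$$\begin{aligned}\mathrm{col}(\mathit{Push}+1)\land[\mathsf B](\mathrm{row}\,\overline{\mathit{Pop}}\lor\langle\mathsf E\rangle\mathit{On})&\to\mathit{On},\\ \mathrm{col}(\{0\}\cup(\overline{\mathit{Push}}+1))\lor\langle\mathsf B\rangle(\mathrm{row}\,\mathit{Pop}\land[\mathsf E]\mathit{Off})&\to\mathit{Off}.\end{aligned}\tag{4}$$

For the head, we take a copy of (3). The configurations with top symbol $\sigma$, with an empty stack, and with scanned letter $\ell$ are then given, respectively, by

$$\mathrm{rgt}(\mathit{On}\land[\mathsf E]\mathit{Off}\land\mathrm{col}(\mathit{Push}_\sigma+1)),\qquad \mathrm{rgt}([\mathsf B]\bot\land\mathit{Off}\land[\bar{\mathsf E}]\mathit{Off}),\qquad \mathrm{rgt}(\mathit{Ptr}\land\mathrm{col}\,W_\ell).$$

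Here $W_\ell$, the set of cells containing $\ell$, is an intersection of sets $Z_j$ and $\overline{Z_j}$. By intersection, we obtain for every situation a term $P$ for the configurations in that situation. We add rules that include $P$ in the action variables prescribed by the machine, and the rule $P+1\subseteq S_{q'}$ for the next state $q'$. Finally, we add $\{0\}\subseteq S_{q_0}$ for the initial state $q_0$.

The intended values form a solution. Conversely, they are contained in every solution, by induction on $y$. Indeed, the facts about configurations before $y$ yield the state of configuration $y$ and, by (3) and (4), row $y$ of $\mathit{Ge},\mathit{Lt},\mathit{On},\mathit{Off}$. These in turn yield the actions taken in configuration $y$. So the least solution is the intended one.

(ii) Let the machine decide membership of $0,1,2,\dots$ in turn, announcing each answer by spending one step in a state *yes* or *no*. The set of announcement times is represented. By (i), we can define the graph $G$ of its enumeration. The required set is $\mathrm{lft}(G\land\mathrm{row}\,S_{yes})$, and its complement is $\mathrm{lft}(G\land\mathrm{row}\,S_{no})$.

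(iii) We use the idea behind Dekker's [1954] deficiency sets. Let the machine enumerate the infinite set $Z_1'$ without repetitions as $u_0,u_1,\dots$. After finding $u_i$, it brings the height of the third stack to exactly $u_i$, using only pushes or only pops. Since $u_i\to\infty$, the height tends to infinity. So the set $J=\{j_0<j_1<\cdots\}$ of columns whose symbols on this stack are never popped is infinite. It is represented, because

$$J=\mathrm{lft}\,[\bar{\mathsf B}]\mathit{On},\qquad\overline J=\mathrm{lft}\,\mathit{Off}.$$

From configuration $j_u$ on, the height exceeds $u$. Hence $u\in Z_1'$ iff $u$ is enumerated before configuration $j_u$. This computes $Z_1'$ from $Z_1$ and $J$, and (ii) applies. ∎

**Theorem 4.3 (sharp semantics).** *Under every sharp semantics, satisfiability of $\mathcal{HS}^\Box_{horn}$-formulas over $\mathbb Z$ is many-one equivalent to true arithmetic.*

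*Proof.* One reduction is Theorem 3.2(i). For the other, let $\theta$ be a $\Sigma_k$-sentence. The empty set is represented, so Lemma 4.2(iii) gives an $\mathbb N$-program representing $\emptyset^{(k)}$. By Lemma 4.2(ii), we can extend it with a variable $X$ whose least value is empty iff $\theta$ is true. Apply Lemmas 4.1 and 2.2(ii), and add the clause $[\mathsf U](p_X\to\bot)$. By Theorem 2.1, the resulting formula is satisfiable iff $\theta$ is true. Every step is effective. ∎

### 4.4 Slow canonical models

**Theorem 4.4 (sharp semantics).** *Under every sharp semantics and for every $k<\omega$, there is a satisfiable $\mathcal{HS}^\Box_{horn}$-formula whose closure ordinal over $\mathbb Z$ is at least $\omega^3\cdot k$, for every initial interval.*

*Proof.* By Lemmas 4.1 and 2.2(ii), it suffices to give an $\mathbb N$-program that needs this many stages. By Lemma 4.2, we may use any computable sets. Using graphs of enumerations, we may also form images $g[P]$ and preimages $g^{-1}[P]$ under strictly increasing computable functions $g$. At every stage, these auxiliary sets and graphs are contained in their final values, so computing them can only delay what follows.

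Let $s(0)=0$, $s(1)=1$ and $s(j+1)=s(j)+\mathrm{odd}(j)$ for $j\ge1$, where $\mathrm{odd}(j)$ is the largest odd divisor of $j$. Call the elements of $\mathit{Sep}=s[\mathbb N]$ *separators*. Put

$$f(m)=s(m+4)+1,\qquad g(m)=f(m)+m+1.$$

For odd $m$, *group* $m$ consists of the columns $f(m),\dots,g(m)$. It lies strictly between two consecutive separators. Let $G$ be the set of all columns in groups, and $G^-$ the set of those that are not first in their group.

We use variables $\mathit{Act}$ ('active') and $\mathit{Mk}$ ('marked') for sets of points, and $W,X,Y$ for sets of intervals. The rules are $\{1\}\subseteq\mathit{Act}$ and

$$\mathit{Act}\subseteq\mathit{Mk},\qquad \mathrm{col}\,\mathit{Mk}\land[\mathsf B]W\to W,\qquad 2\cdot\mathrm{lft}\,[\bar{\mathsf B}]W\subseteq\mathit{Mk}, \tag{5}$$

$$\mathrm{col}\,f[\mathit{Act}]\land[\mathsf B](\mathrm{row}\,\overline{\mathit{Sep}}\lor\langle\mathsf E\rangle Y)\to X, \tag{6}$$

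$$\mathrm{col}\,G^-\land\langle\bar{\mathsf B}\rangle[\bar{\mathsf E}](\mathrm{col}\,\overline G\lor X)\to X, \tag{7}$$

$$\mathrm{col}\,g[\mathit{Act}]\land[\mathsf B](\mathrm{row}\,\overline{\mathit{Sep}}\lor\mathrm{row}\,s[\mathit{Mk}]\lor X)\to Y, \tag{8}$$

$$g^{-1}\big[\mathrm{lft}\,[\bar{\mathsf B}]Y\big]+2\subseteq\mathit{Act}. \tag{9}$$

The idea is that $Y$ climbs the last column of group $m$. It can pass a separator $s(j)$ only if $j$ is marked or the next separator is more than $m$ rows away. The columns of the group measure this distance.

By (8) and (9), only odd numbers become active, and they do so in the order $1,3,5,\dots$.

**Claim 4.1.** *Every odd number eventually becomes active.*

*Proof.* We work in the least solution. Suppose inductively that $m$ is active and that $X$ fills the columns of all earlier groups. By (5), every $j\ge 1$ with $\mathrm{odd}(j)\le m$ is marked.

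Suppose $Y$ does not fill column $g(m)$. By (8), there is a first separator $s(j)>g(m)$ such that $j$ is unmarked and $X$ fails at $\langle g(m),s(j)\rangle$. Then $Y$ holds in this column up to height $s(j)$. By (6), $X$ holds in column $f(m)$ up to height $s(j+1)$. By (7) and induction on $i\le m+1$, it holds in column $f(m)+i$ up to height $s(j+1)-i$. As $\mathrm{odd}(j)>m$, it holds at $\langle g(m),s(j)\rangle$, a contradiction.

So $Y$ fills column $g(m)$. Then $X$ fills group $m$ by (6) and (7), and $m+2$ is active by (9). ∎

**Claim 4.2.** *If $m$ becomes active at stage $\alpha$, then $m+2$ does not become active before stage $\alpha+\omega^2$.*

*Proof.* By (5), $W$ starts in column $j$ only after $j$ is marked, and climbs by at most one row per stage. An even number $2j$ is marked only after $W$ has filled column $j$. So $2^lm$ is not marked before stage $\alpha+\omega\cdot l$.

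Suppose $m+2$ becomes active at a stage $\gamma+1<\alpha+\omega^2$. Choose $j=2^lm$ that is unmarked at stage $\gamma$ and has $s(j)>g(m)$. Then $s(j+1)=s(j)+m$. We claim that, at all stages up to $\gamma$,

- (a) $Y$ does not hold above height $s(j)$ in column $g(m)$;
- (b) $X$ does not hold above height $s(j+1)-i$ in column $f(m)+i$, for $0\le i\le m+1$.

We argue by simultaneous induction on stages. No later group is active, so $g(m)$ is the only column to the right of $f(m)$ that contains $Y$. Hence (a) and (6) preserve (b) for $i=0$. Rule (7) preserves (b) for $i>0$, given (b) for $i-1$. Finally, (b) for $i=m+1$ says that $X$ fails at $\langle g(m),s(j)\rangle$, so (8) preserves (a).

By (a), rule (9) cannot produce $m+2$ at stage $\gamma+1$, a contradiction. ∎

Let $\mathit{Even}$ be the set of even numbers. By the two claims, the term

$$\{1\}\cap\mathrm{lft}\,[\bar{\mathsf B}]\,\mathrm{row}(\mathit{Act}\cup\mathit{Even})$$

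eventually denotes $\{1\}$, but does so no earlier than $\omega^3$ stages after 1 becomes active. Take $k$ disjoint copies of the program. In each copy but the first, replace $\{1\}$ in the rule $\{1\}\subseteq\mathit{Act}$ by this term of the previous copy. The resulting program needs at least $\omega^3\cdot k$ stages. ∎

## 5. Conclusions and open problems

Over the integers, the results of Bresolin et al. [2017a] on $\mathcal{HS}^\Box_{horn}$ extend exactly as follows.

- Tractability survives making *Later* and its inverse irreflexive, and is lost as soon as any other relation is irreflexive.
- The $\Pi^0_1$ lower bound rises to true arithmetic, and no further.
- The $\omega^2$ example can be pushed beyond every ordinal below $\omega^4$, but not to $\omega^4$.

Our formulas define $\emptyset^{(k)}$ with $O(k)$ clauses, whereas the proof of Theorem 3.2 allows exponentially many jumps.

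**Question 1.** How high in the arithmetical hierarchy can the canonical model of a formula of size $n$ lie?

Lemma 4.1 uses the mirror symmetry of $\mathbb Z$, and our lower bounds use clauses with several literals in the body.

**Question 2.** How do the 4096 semantics divide over $\mathbb N$, which has no such symmetry?

**Question 3.** Which fragments obtained by restricting the clauses or the set of relations are still equivalent to true arithmetic over $\mathbb Z$?

## References

J. F. Allen. 1983. Maintaining knowledge about temporal intervals. *Commun. ACM* 26(11), 832–843.

A. Artale, R. Kontchakov, V. Ryzhikov, and M. Zakharyaschev. 2015. Tractable interval temporal propositional and description logics. In *Proc. AAAI 2015*.

D. Bresolin, A. Kurucz, E. Muñoz-Velasco, V. Ryzhikov, G. Sciavicco, and M. Zakharyaschev. 2017a. Horn fragments of the Halpern-Shoham interval temporal logic. *ACM Trans. Comput. Log.* 18(3), 22:1–22:39. arXiv:1604.03515.

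D. Bresolin, E. Muñoz-Velasco, and G. Sciavicco. 2017b. Fast(er) reasoning in interval temporal logic. In *Proc. CSL 2017*, LIPIcs 82, 17:1–17:17.

J. C. E. Dekker. 1954. A theorem on hypersimple sets. *Proc. Amer. Math. Soc.* 5, 791–796.

J. Y. Halpern and Y. Shoham. 1991. A propositional modal logic of time intervals. *J. ACM* 38(4), 935–962.

C. Hampson and A. Kurucz. 2015. Undecidable propositional bimodal logics and one-variable first-order linear temporal logics with counting. *ACM Trans. Comput. Log.* 16(3). arXiv:1407.1386.

R. Kontchakov, L. Pandolfo, L. Pulina, V. Ryzhikov, and M. Zakharyaschev. 2016. Temporal and spatial OBDA with many-dimensional Halpern-Shoham logic. In *Proc. IJCAI 2016*.

Y. N. Moschovakis. 1974. *Elementary Induction on Abstract Structures*. North-Holland.

M. Reynolds and M. Zakharyaschev. 2001. On the products of linear modal logics. *J. Log. Comput.* 11(6), 909–931.

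H. Rogers. 1967. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

E. Spaan. 1993. *Complexity of Modal Logics*. PhD thesis, University of Amsterdam.

Y. Venema. 1990. Expressiveness and completeness of an interval tense logic. *Notre Dame J. Formal Logic* 31(4), 529–547.

P. A. Wałęga. 2018. Computational complexity of a core fragment of Halpern-Shoham logic. In *Proc. TIME 2018*, LIPIcs 120, 23:1–23:18.
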